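# Sharper Bounds for Non-preemptive Minsum Scheduling on Line Graphs and (k+1)-Claw Free Graphs

Claude

*Autonomous unpublished manuscript*

We study non-preemptive scheduling of conflicting jobs of arbitrary lengths, with the objective of minimizing the weighted sum of job completion times. Gandhi, Halldórsson, Kortsarz and Shachnai (*ACM Trans. Algorithms, 2008*) reduced this problem to makespan minimization. They obtained the ratios 7.682 for line graphs, $3.591k+0.5$ for intersection graphs of $k$-sets, and $1.796k^2+0.5$ for $(k+1)$-claw free graphs.

We improve all three bounds, for every $k\ge2$, by randomized polynomial-time algorithms. For line graphs the expected ratio is $3+2\sqrt2+\epsilon<5.829$. For $(k+1)$-claw free graphs, and hence for $k$-sets, it is $k+O(k^{2/3}\log^{1/3}k)$ and never more than $3.592k$. As $k$ grows, this matches, up to lower-order terms, the ratio $k$ known for unit-length jobs and for preemptive jobs. All the bounds allow release times.

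## 1. INTRODUCTION

### 1.1 The problem

The input is a *conflict graph* $G=(V,E)$ whose vertices are jobs. Job $v$ has an integer length $x_v\ge1$, a rational weight $w_v\ge0$ and an integer release time $r_v\ge0$, all given in binary. A schedule gives each job an integer start time $s_v\ge r_v$. The job runs during $[s_v,f_v)$, where $f_v=s_v+x_v$, and adjacent jobs may not run at the same time. We seek a schedule minimizing $\sum_v w_vf_v$, and denote the minimum by $OPT$.

Without release times, this is the *non-preemptive sum multicoloring* problem, npSMC. We keep this name when release times are present. The number of machines is unlimited except in Section 6. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $x(U)=\sum_{u\in U}x_u$.

### 1.2 Applications

*Dedicated processors.* Suppose that every job needs the exclusive use of a given set of at most $k$ resources. Then $G$ is an *intersection graph of $k$-sets*. We assume that the sets are part of the input. The case $k=2$ gives the *line graphs* of multigraphs, which model biprocessor tasks and file transfers between pairs of devices.

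*Local interference.* A graph is *$(k+1)$-claw free* if no vertex has $k+1$ pairwise non-adjacent neighbors. This class contains the intersection graphs of $k$-sets. It also contains graphs that arise from proximity, such as unit disk graphs, for which $k=5$.

### 1.3 Our Results

Let $\gamma\approx3.59112$ be the root of $\gamma\ln\gamma=\gamma+1$. The main non-preemptive result of Gandhi et al. [2008, Theorem 6.1] is a ratio of $\frac{\gamma}{2}d\rho+\frac12$. Here $d$ measures the loss in a relaxation, and $\rho$ is the guarantee of a makespan algorithm. They apply it with greedy scheduling, for which $\rho=k$, taking $d=2$ for $k$-sets and $d=k$ for $(k+1)$-claw free graphs. To our knowledge, the resulting ratios have remained the best known for these classes.

We prove the following for every $k\ge2$ and $\epsilon>0$. Ratios of randomized algorithms refer to expected cost.

- For $k$-sets there is a randomized algorithm with ratio $(\sqrt k+\sqrt{k-1})^2+\epsilon$ (Theorem 5.1). This gives 5.829 for line graphs, and it is our best bound for $k\le5$.
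- For $(k+1)$-claw free graphs there is a deterministic algorithm with ratio $\gamma k+\epsilon$ (Theorem 5.2). This needs only a small change to the method of Gandhi et al.
- For $(k+1)$-claw free graphs there is a randomized algorithm with ratio $k+O(k^{2/3}\log^{1/3}k)$ (Theorem 5.3). Thus, on these graphs, the overhead $\gamma d/2$ of the reduction to greedy scheduling can be replaced by $1+o(1)$.

| Conflict graph | Gandhi et al. [2008] | This paper |
|---|---|---|
| Line graphs | 7.682 | **5.829** |
| Line graphs, release times | 9.16 | **5.829** |
| Line graphs, $m$ machines | 11.276 | **9.899** |
| $k$-sets, $k=3,4,5$ | 11.27, 14.86, 18.46 | **9.899, 13.929, 17.945** |
| $k$-sets | $\gamma k+0.5$ | $\min\{\gamma k+\epsilon,\ k+o(k)\}$ |
| $(k+1)$-claw free | $\gamma k^2/2+0.5$ | $\min\{\gamma k+\epsilon,\ k+o(k)\}$ |

*Table I. Approximation ratios for npSMC. The new bounds other than $\gamma k+\epsilon$ use randomization.*

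The bound $k+o(k)$ improves on $\gamma k$ only for large $k$. We have not optimized its constants, and show only that the ratio is at most $2.45k$ for $k\ge1000$. The leading term $k$ is best possible relative to our relaxation (Section 4.1). Our results do not address general perfect or interval graphs, or completion times of groups of jobs.

*Techniques.* Gandhi et al. classify each job by a single number, its completion time in a relaxation. For their linear program this costs the factor $d=2$. We instead let each job draw a random time, called its *ticket*, independently from a distribution supplied by an LP. The factor 2 disappears, but loads are now bounded only in expectation, so a block of jobs no longer has a guaranteed makespan.

We overcome this in two ways. For small $k$ we use no blocks, and each job waits for an amount of unblocked time proportional to its ticket. The jobs that can delay a given job lie in a set determined by the tickets in its neighborhood. We bound the expected length of this set by deleting one job at a time. For large $k$ we use thin blocks, in which neighborhood loads are concentrated, and we postpone the rare overloaded jobs. Concentration requires that long jobs never draw very early tickets. We show that this restriction costs the relaxation very little.

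Several ingredients come from earlier work. Independent sampling from a time-indexed LP follows Schulz and Skutella [2002]. Waiting rules for conflicting jobs, with deterministic waiting times, appear in [Halldórsson et al. 2003; Kim 2005; Gandhi et al. 2006; Gandhi and Mestre 2009]. Geometric blocks with a random offset come from [Chakrabarti et al. 1996; Hall et al. 1997; Queyranne and Sviridenko 2002]. We reverse blocks as in [Gandhi et al. 2008].

### 1.4 Related Work

On $(k+1)$-claw free graphs, greedy algorithms achieve the ratio $k$ for unit-length jobs [Bar-Noy et al. 1998] and for preemptive jobs [Bar-Noy et al. 2000]. On line graphs the unit-length problem is APX-hard [Marx 2009] and has a ratio below 2 [Halldórsson et al. 2011]. For npSMC on line graphs, the ratio went from 12 [Halldórsson et al. 2003] to 10 [Kim 2005] and then to 7.682 [Gandhi et al. 2008]. Coffman et al. [1985] analyzed greedy scheduling for the makespan objective.

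A different objective on line graphs sums the completion times of the *resources*. The constant $3+2\sqrt2$ has appeared for that objective [Queyranne and Sviridenko 2002; Gandhi and Mestre 2009], and a ratio of 4.96 is known [Gandhi et al. 2006, with its corrigendum]. These results do not bound the sum of job completion times.

For arbitrary groups of jobs, Lindermayr et al. [2025] give a ratio of 10.874 on line graphs, and they cite 7.682 for the objective studied here. Rohwedder and Schnaars [2026] treat groups of unit-length jobs on line graphs.

## 2. THE TECHNIQUE AND TWO META-ALGORITHMS

### 2.1 Capacities and tickets

A *capacity family* is a family $\mathcal K$ of sets $K\subseteq V$ with positive integers $b_K$, such that no feasible schedule runs more than $b_K$ jobs of $K$ at once. Let $\mathcal K_v$ consist of the members that contain $v$. We use two such families.

- In the *resource model*, $\mathcal K$ has one member for each resource, consisting of the jobs that use it, and $|\mathcal K_v|\le k$ for all $v$. The capacities and release times are the only constraints on a schedule. Intersection graphs of $k$-sets are the case where every $b_K$ is 1.
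- In the *claw free model*, $G$ is $(k+1)$-claw free, and $\mathcal K$ consists of the sets $N[v]$, each with capacity $k$.

Fix $\delta$ such that $1/\delta$ is an integer and $\delta\le1/10$. Let $\theta=1+\delta^2$, and call the numbers $t_i=\theta^i$, $i\in\mathbb Z$, *grid points*. The ticket $\tau_v$ of job $v$ is a random variable supported on finitely many grid points, with mean $\mu_v$. Tickets of different jobs are independent. Their distributions are computed in Section 4.

Our algorithms produce rational start times, which are rounded down at the end. This does not increase the cost, and it respects the integer release times. It also preserves all conflict and capacity constraints. Indeed, if $\lfloor s_v\rfloor\le t<\lfloor s_v\rfloor+x_v$ for an integer $t$, then $s_v<t+1\le s_v+x_v$. Hence the jobs that run in $[t,t+1)$ after rounding were all running just before time $t+1$ in the unrounded schedule.

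### 2.2 A waiting algorithm

The first algorithm works in the resource model and has a rational parameter $\lambda>k-1$. A resource $K$ is *full* when $b_K$ of its jobs are running. A job that has not started is *free* when none of its resources is full.

**Algorithm WAIT**

(i) Draw the tickets.

(ii) Move forward from time 0. Start job $v$ as soon as it is free and has been free for a total of $\lambda\tau_v$ time units. At any one instant, handle completions first, and then consider the jobs for starting one at a time, in a fixed order.

The schedule respects the capacities, and job $v$ is free for exactly $\lambda\tau_v$ time units before $s_v$. There are $2|V|$ starts and completions, so the process can be simulated in polynomial time.

### 2.3 A block algorithm

The second algorithm works in the claw free model. Its subroutine is the *greedy* schedule of a set $U$, which starts each job as soon as none of its neighbors is running. Until $v$ completes, some job of $N[v]\cap U$ is running. Therefore the greedy makespan is at most

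$$\max_{v\in U}x(N[v]\cap U).\tag{1}$$

The parameters are an integer $h\ge1$ and rationals $0<\eta\le1$ and $Q\ge1$. Put $\beta=\theta^h$ and

$$\Lambda=(1+\eta)k+\Big(\frac1\delta+\frac{2k}{Q}\Big)\frac{\beta}{\beta-1}.\tag{2}$$

Given an offset $\alpha\in\{0,\dots,h-1\}$, let $c_\ell=t_{\alpha+h\ell}$ and $\Delta_\ell=c_\ell-c_{\ell-1}=(1-1/\beta)c_\ell$, for $\ell\in\mathbb Z$. *Frame* $\ell$ is the time interval $[\Lambda c_{\ell-1},\Lambda c_\ell)$. For $y>0$, let $\ell(y)$ be the index with $c_{\ell(y)-1}<y\le c_{\ell(y)}$.

**Algorithm BLOCKS**

(i) Draw the tickets and, independently, a uniformly random offset $\alpha$. Form the blocks $V_\ell=\{v:\ell(\tau_v)=\ell\}$.

(ii) *Accept* $v\in V_\ell$ if $x(N(v)\cap V_\ell)\le(1+\eta)k\Delta_\ell$. Otherwise *reject* it.

(iii) Assign each accepted job $v$ to frame $\ell(\tau_v)$, and each rejected job $v$ to frame $\ell(Q\mu_v)$.

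(iv) From the beginning of each nonempty frame, run the greedy schedule of its accepted jobs, followed by the greedy schedule of its rejected jobs. With probability $1/2$, reflect the result about the midpoint of the frame.

We also use a simpler variant, BLOCKS$_0$. It rejects every job and takes $Q=1$ and $\Lambda=2k\beta/(\beta-1)$. This is essentially the algorithm of Gandhi et al. [2008], with neighborhoods in place of cliques.

## 3. USEFUL PROPERTIES OF THE TICKETS

### 3.1 The properties

Let $OPT^*=\sum_v w_v(\mu_v+x_v/5)$. We require three properties.

**(T1)** $OPT^*\le(1+5\delta^2)\,OPT$.

**(T2)** $\sum_{u\in K}x_u\Pr[\tau_u=t_i]\le b_K(t_i-t_{i-1})$, for all $K\in\mathcal K$ and all $i$.

**(T3)** $\tau_v\ge\max\{r_v,\delta x_v\}$ with probability 1, for all $v$.

Property (T1) turns a bound for each job into an approximation ratio. If $\mathbf E[f_v]\le\rho\mu_v+x_v$ for all $v$, where $\rho\ge5$, then

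$$\mathbf E\Big[\sum_v w_vf_v\Big]\le\rho\,OPT^*\le(1+5\delta^2)\rho\,OPT.\tag{3}$$

Let $F_u(t)=\Pr[\tau_u\le t]$. Summing (T2) over the grid points up to $t$ gives

$$\sum_{u\in K}x_uF_u(t)\le b_Kt\qquad\text{for every real }t\ge0.\tag{4}$$

### 3.2 The performance of WAIT

**THEOREM 3.1.** *In the resource model with $k\ge2$, suppose that (T2) and (T3) hold and $\lambda>k-1$. Then WAIT outputs a feasible schedule, and every job $v$ satisfies*

$$\mathbf E[f_v]\le\Big(\lambda+\frac{k\lambda}{\lambda-k+1}\Big)\mu_v+x_v.$$

PROOF. Release times are respected, since $s_v\ge\lambda\tau_v\ge r_v$.

Fix $v$, and let $N$ be the set of other jobs that share a resource with $v$. For $A\subseteq N$ and $K\in\mathcal K_v$, define

$$L_K(A)=\frac{x(A\cap K)}{b_K},\qquad X_K(A)=\tau_v+\frac1\lambda\sum_{K'\in\mathcal K_v\setminus\{K\}}L_{K'}(A).$$

Call $u\in N$ *eligible* for $A$ if $\tau_u\le X_K(A)$ for every $K\in\mathcal K_v\cap\mathcal K_u$. A job eligible for $A$ is eligible for every superset of $A$.

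For $U\subseteq N$, call $A\subseteq U$ *closed in $U$* if it contains every job of $U$ that is eligible for $A$. The set $U$ is closed in itself, and an intersection of sets closed in $U$ is closed in $U$. Hence there is a least such set, which we denote by $\mathrm{cl}(U)$. It depends only on the tickets of $U\cup\{v\}$.

Put $A^*=\mathrm{cl}(N)$ and $T=\sum_{K\in\mathcal K_v}\mathbf E[L_K(A^*)]$, which is finite. Lemma 3.2 below gives $\mathbf E[s_v]\le\lambda\mu_v+T$. Summing Lemma 3.3 over the at most $k$ resources of $v$ gives

$$T\le k\mu_v+\frac{k-1}{\lambda}\,T.$$

Thus $T\le k\lambda\mu_v/(\lambda-k+1)$, and it remains to prove the two lemmas. □

**LEMMA 3.2.** *For every outcome of the tickets, $s_v\le\lambda\tau_v+\sum_{K\in\mathcal K_v}L_K(A^*)$.*

PROOF. For $t\le s_v$, let $A_t=\{u\in N:s_u<t\}$. While a resource $K\in\mathcal K_v$ is full during $[0,t)$, it is running $b_K$ jobs of $A_t\cap K$. So it is full for at most $L_K(A_t)$ time units in $[0,t)$.

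We show, by induction in order of start times, that every $u\in N$ with $s_u<s_v$ belongs to $A^*$. Let $t=s_u$, so that $A_t\subseteq A^*$ by the induction hypothesis. Take any $K\in\mathcal K_v\cap\mathcal K_u$.

Job $u$ is free for $\lambda\tau_u$ time units in $[0,t)$. At each of these moments $K$ is not full, so either $v$ is free or another resource of $v$ is full. Job $v$ is free for at most $\lambda\tau_v$ time units. Therefore

$$\lambda\tau_u\le\lambda\tau_v+\sum_{K'\in\mathcal K_v\setminus\{K\}}L_{K'}(A_t)\le\lambda X_K(A^*).$$

This holds for every resource shared by $u$ and $v$. Hence $u$ is eligible for $A^*$, and so $u\in A^*$.

We conclude that $A_{s_v}\subseteq A^*$. At every moment before $s_v$, either $v$ is free or one of its resources is full. Adding up these times proves the lemma. □

**LEMMA 3.3.** *For every $K\in\mathcal K_v$, $\ \mathbf E[L_K(A^*)]\le\mathbf E[X_K(A^*)]$.*

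PROOF. Let $u\in N\cap K$ and $A^u=\mathrm{cl}(N\setminus\{u\})$. The set $A^*\setminus\{u\}$ is closed in $N\setminus\{u\}$, so $A^u\subseteq A^*$.

If $u$ is not eligible for $A^u$, then $A^u$ is also closed in $N$. In that case $A^*\subseteq A^u$, and $u\notin A^*$. Thus $u\in A^*$ implies $\tau_u\le X_K(A^u)$.

The variable $X_K(A^u)$ is a function of the tickets other than $\tau_u$, so it is independent of $\tau_u$. Consequently,

$$\Pr[u\in A^*]\le\Pr[\tau_u\le X_K(A^u)]=\mathbf E\big[F_u(X_K(A^u))\big]\le\mathbf E\big[F_u(X_K(A^*))\big].$$

The last step uses only that $A^u\subseteq A^*$ and that $F_u$ is a fixed nondecreasing function.

The argument of $F_u$ is now the same for all $u$. Applying (4) for each outcome of the tickets, we get

$$\mathbf E[L_K(A^*)]\le\mathbf E\Big[\frac1{b_K}\sum_{u\in N\cap K}x_uF_u(X_K(A^*))\Big]\le\mathbf E[X_K(A^*)].\qquad\square$$

### 3.3 The performance of BLOCKS

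We begin with two standard estimates, adapted from [Hall et al. 1997] and [Gandhi et al. 2008].

**LEMMA 3.4.** *If (T2) holds, then $x(\{u\in K:\mu_u\le c\})\le2b_Kc$ for all $K\in\mathcal K$ and $c>0$.*

PROOF. Let $U$ be the set in question and $P=x(U)$. By (4),

$$cP\ge\sum_{u\in U}x_u\mu_u=\int_0^\infty\sum_{u\in U}x_u(1-F_u(t))\,dt\ge\int_0^{P/b_K}(P-b_Kt)\,dt=\frac{P^2}{2b_K}.\qquad\square$$

Let $M(y)$ be the midpoint of frame $\ell(y)$, and let

$$\sigma(\beta)=\frac{\beta-1/\beta}{2\ln\beta}.$$

**LEMMA 3.5.** *Let $y>0$ and $\Lambda\ge\beta$.*

*(a) For every offset, frame $\ell(y)$ starts no earlier than $y$, and $M(y)\le\Lambda\beta y$.*

*(b) If $y$ is a grid point, then $\mathbf E_\alpha[M(y)]\le\Lambda\sigma(\beta)y$. In general, $\mathbf E_\alpha[M(y)]\le\theta\Lambda\sigma(\beta)y$.*

PROOF. Part (a) follows from $y/\beta\le c_{\ell(y)-1}$ and $c_{\ell(y)}\le\beta y$.

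For (b), let $y=t_i$. Then $c_{\ell(y)}=t_{i+j}$ and $c_{\ell(y)-1}=t_{i+j-h}$, where $j$ is uniform on $\{0,\dots,h-1\}$. Since $h(\theta-1)\ge\ln\beta$,

$$\mathbf E_\alpha[M(y)]=\frac{\Lambda y}{2h}\sum_{j=-h}^{h-1}\theta^j=\Lambda y\,\frac{\beta-1/\beta}{2h(\theta-1)}\le\Lambda\sigma(\beta)y.$$

A general $y$ can be rounded up to a grid point without changing $\ell(y)$, and this increases it by a factor of at most $\theta$. □

We use the Chernoff bound in the following form. Let $Y$ be a sum of independent variables with values in $[0,B]$, and let $\mathbf E[Y]\le D$ and $0<\eta\le1$. Then $\Pr[Y>(1+\eta)D]\le\exp(-\eta^2D/(3B))$.

**THEOREM 3.6.** *In the claw free model, suppose that (T2) and (T3) hold. Each of BLOCKS and BLOCKS$_0$ outputs a feasible schedule provided that its parameters satisfy $\Lambda\ge\beta$. Under this condition, BLOCKS gives, for every job $v$,*

$$\mathbf E[f_v]\le\Lambda\big(\sigma(\beta)+\beta Q\varphi\big)\mu_v+\frac{x_v}2,\qquad\text{where }\ \varphi=\exp\Big(-\frac{\eta^2k\delta(1-1/\beta)}3\Big),\tag{5}$$

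*and BLOCKS$_0$ gives*

$$\mathbf E[f_v]\le\theta k\,\frac{\beta+1}{\ln\beta}\,\mu_v+\frac{x_v}2.\tag{6}$$

PROOF. *Feasibility.* Consider frame $\ell$. By (T3), every job of $V_\ell$ has length at most $c_\ell/\delta$. By (1) and the acceptance rule, the accepted jobs therefore have makespan at most $(1+\eta)k\Delta_\ell+c_\ell/\delta$.

Every rejected job $u$ assigned to this frame has $\mu_u\le c_\ell/Q$. By (1) and Lemma 3.4, applied to the sets $N[v]$, these jobs have makespan at most $2kc_\ell/Q$.

By (2), the two bounds add up to $\Lambda\Delta_\ell$, the length of the frame. In BLOCKS$_0$ only the second bound is needed, and $2kc_\ell=\Lambda\Delta_\ell$. So all jobs fit in their frames, and reflection preserves this. Both $\tau_v$ and $Q\mu_v$ are at least $r_v$, so Lemma 3.5(a) shows that release times are respected.

*Probability of rejection.* Condition on $\alpha$ and $\tau_v$, and let $\ell=\ell(\tau_v)$. Then

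$$x(N(v)\cap V_\ell)=\sum_{u\in N(v)}x_u\mathbf 1[c_{\ell-1}<\tau_u\le c_\ell]$$

is a sum of independent variables. By (T3), each of them lies in $[0,c_\ell/\delta]$. Since $c_{\ell-1}$ and $c_\ell$ are grid points, (T2) bounds the mean of the sum by $k\Delta_\ell$. The Chernoff bound shows that $v$ is rejected with probability at most $\varphi$.

*Cost.* A job that starts at $s$ in a frame $[a,b)$ completes at $s+x_v$, or at $a+b-s$ after reflection. The average of the two is the midpoint of the frame plus $x_v/2$.

In BLOCKS, Lemma 3.5(a) bounds the midpoint of the frame of $v$ by

$$M(\tau_v)+\Lambda\beta Q\mu_v\cdot\mathbf 1[v\text{ is rejected}].$$

As $\alpha$ and $\tau_v$ are independent, Lemma 3.5(b) gives $\mathbf E[M(\tau_v)]\le\Lambda\sigma(\beta)\mu_v$. This proves (5).

In BLOCKS$_0$ the midpoint is $M(\mu_v)$, and $\Lambda\sigma(\beta)=k(\beta+1)/\ln\beta$. Lemma 3.5(b) now gives (6). □

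## 4. OBTAINING THE TICKETS VIA LP

Let $H=\max_v r_v+x(V)$. Some optimal schedule ends by time $H$, because any period after the last release time in which nothing runs can be deleted.

Introduce a variable $y_{v,i}\ge0$ whenever $\max\{r_v,\delta x_v\}\le t_i\le H/\delta$, and let $y_{v,i}=0$ otherwise. Consider the program

$$
\begin{aligned}
(LP)\qquad\text{minimize}\quad&\sum_v w_v\sum_i t_i\,y_{v,i}\\
\text{subject to}\quad&\sum_i y_{v,i}=1&&\forall v\in V,\\
&\sum_{u\in K}x_u\,y_{u,i}\le b_K(t_i-t_{i-1})&&\forall K\in\mathcal K,\ \forall i.
\end{aligned}
$$

It involves $O(\delta^{-2}\log(H/\delta))$ grid points, so it can be solved in time polynomial in the input size and $1/\delta$. Given an optimal solution, set $\Pr[\tau_v=t_i]=y_{v,i}$.

Properties (T2) and (T3) then hold by construction. The next lemma shows that forbidding tickets below $\delta x_v$ costs only a factor of $1+O(\delta^2)$.

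**LEMMA 4.1.** *For every capacity family, (LP) is feasible, and its optimal solutions satisfy (T1).*

PROOF. Take an optimal schedule that ends by $H$, with start times $s_v$ and completion times $f_v$. We define a random time $Z_v$ for each job. Draw a uniform point of $[s_v,f_v)$, and keep it if it is at least $\delta x_v$. Otherwise replace it by a uniform point of

$$I_v=[x_v,\ x_v/(2\delta)].$$

Replacement has probability at most $\delta$. It can occur only if $s_v<\delta x_v$, in which case we call $v$ *early*. In all cases,

$$\max\{r_v,\delta x_v\}\le Z_v\le H/(2\delta).\tag{7}$$

Since $\delta\le1/10$, we also have

$$\mathbf E[Z_v]\le f_v-\frac{x_v}2+\frac\delta2\Big(x_v+\frac{x_v}{2\delta}\Big)\le f_v-\frac{x_v}5.\tag{8}$$

Let $g_v$ be the density of $Z_v$. As $\delta x_v/|I_v|=2\delta^2/(1-2\delta)\le3\delta^2$,

$$x_vg_v(t)\le\mathbf 1[s_v\le t<f_v]+3\delta^2\,\mathbf 1[v\text{ is early and }t\in I_v].$$

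Fix $K\in\mathcal K$ and $t>0$. The first indicator is 1 for at most $b_K$ jobs of $K$. If the second indicator is 1 for $v$, then

$$s_v<\delta x_v\le\delta t<x_v\le f_v,$$

so $v$ is running at time $\delta t$. Hence the second indicator is also 1 for at most $b_K$ jobs of $K$. It follows that

$$\sum_{u\in K}x_ug_u(t)\le(1+3\delta^2)\,b_K.\tag{9}$$

Now let $y_{v,i}=\Pr[\,t_{i-1}<(1+3\delta^2)Z_v\le t_i\,]$. This amounts to stretching $Z_v$ and rounding it up to a grid point, which increases it by a factor of at most $(1+3\delta^2)\theta\le1+5\delta^2$.

By (7), only permitted variables are positive. Integrating (9) over an interval of length $(t_i-t_{i-1})/(1+3\delta^2)$ gives the capacity constraints. Thus $y$ is feasible. By (8),

$$\sum_i t_i\,y_{v,i}+\frac{x_v}5\le(1+5\delta^2)\Big(\mathbf E[Z_v]+\frac{x_v}5\Big)\le(1+5\delta^2)f_v.$$

Multiplying by $w_v$ and summing proves (T1) for this solution, and hence for every optimal one. □

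### 4.1 The limit of the relaxation

The usual projective plane example for fractional matchings (see [Füredi 1981]) applies here. Let $k-1$ be a prime power, and take the points of a projective plane of order $k-1$ as the resources. For each line, create $p$ jobs that use its $k$ points, each with length 1, weight 1 and release time 0.

All $n=p(k^2-k+1)$ jobs conflict, so $OPT=n(n+1)/2$. Each resource is used by $pk$ jobs, and $n\le pk^2$. A uniform point of $(1,pk+1]$, rounded up to the grid, therefore gives a feasible solution of (LP) in both models. Its mean is at most $\theta(pk/2+1)$. Hence

$$\liminf_{p\to\infty}\frac{OPT}{OPT^*}\ge\frac{k-1+1/k}{\theta}.$$

Since $\theta\to1$ as $\delta\to0$, the leading term $k$ of Theorem 5.3 cannot be improved by an analysis of the form (3).

## 5. APPROXIMATION RESULTS

In this section $k\ge2$, and release times are allowed. The running times are polynomial in the input size, $k$ and $1/\epsilon$.

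*Line graphs and $k$-sets.* Write $z=\lambda-k+1$. The coefficient of $\mu_v$ in Theorem 3.1 is

$$2k-1+z+\frac{k(k-1)}z.$$

Its minimum, attained at $z=\sqrt{k(k-1)}$, is $(\sqrt k+\sqrt{k-1})^2>5$. Choosing a rational $z$ close to this value and a small enough $\delta$, we obtain the following from (3).

**THEOREM 5.1.** *For every $\epsilon>0$, there is a randomized algorithm for npSMC on intersection graphs of $k$-sets with expected ratio at most $(\sqrt k+\sqrt{k-1})^2+\epsilon$. The same holds in the resource model with arbitrary capacities. In particular, there is a randomized 5.829-approximation algorithm for line graphs.*

*$(k+1)$-claw free graphs.* Run BLOCKS$_0$ with $h$ chosen so that $\gamma\le\beta<\theta\gamma$. Then $\beta-1<4\le2k$, so $\Lambda\ge\beta$. Also,

$$\frac{\beta+1}{\ln\beta}\le\theta\,\frac{\gamma+1}{\ln\gamma}=\theta\gamma.$$

By (6) and (3), the ratio is at most $(1+5\delta^2)\theta^2\gamma k$.

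This algorithm uses only the means of the tickets. We can remove its randomness by trying all $h$ offsets and taking the cheaper orientation of each frame. For small enough $\delta$ we get:

**THEOREM 5.2.** *For every $\epsilon>0$, there is a deterministic $(\gamma k+\epsilon)$-approximation algorithm for npSMC on $(k+1)$-claw free graphs.*

For large $k$, the full algorithm BLOCKS does better.

**THEOREM 5.3.** *There is a randomized algorithm for npSMC on $(k+1)$-claw free graphs with expected ratio $k+O(k^{2/3}\log^{1/3}k)$. For every $k\ge1000$, its expected ratio is at most $2.45k$.*

PROOF. Suppose first that $k/\ln k\ge10^6$. Run BLOCKS with

$$\frac1\delta=\Big\lfloor\Big(\frac k{\ln k}\Big)^{1/6}\Big\rfloor,\qquad h=\frac1\delta,\qquad\eta=3\delta^2,\qquad Q=k.$$

Then $k\delta^6\ge\ln k$ and $1+\delta\le\beta\le e^\delta<2$. In particular, $\Lambda\ge\beta$ and $1-1/\beta\ge\delta/1.1$. The quantities in (5) satisfy

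$$
\begin{aligned}
\Lambda&\le(1+3\delta^2)k+\Big(\frac1\delta+2\Big)\frac{1.1}\delta\le(1+4\delta^2)k,\\
\sigma(\beta)&=\frac{\sinh(\ln\beta)}{\ln\beta}\le\cosh\delta\le1+\delta^2,\\
\beta Q\varphi&\le2k\exp(-2k\delta^6)\le\frac2k\le\delta^2.
\end{aligned}
$$

The first and third lines use $k\delta^4\ge\delta^{-2}\ge100$. By (3), the expected ratio is at most

$$(1+5\delta^2)(1+4\delta^2)(1+2\delta^2)\,k\le(1+12\delta^2)\,k.$$

This is $k+O(k^{2/3}\log^{1/3}k)$, and it is at most $1.12k$.

Only finitely many values of $k$ remain, and they do not affect the asymptotic claim. For $k<1000$, use Theorem 5.2. For the others, run BLOCKS with $\delta=0.1$, $h=110$, $\eta=0.55$ and $Q=10$. Then $2.98<\beta=1.01^{110}<2.99$. For $k\ge1000$ this gives

$$\beta\le\Lambda\le1.8662k,\qquad\sigma(\beta)\le1.213,\qquad\varphi\le e^{-6.69}.$$

Hence $\sigma(\beta)+\beta Q\varphi\le1.2502$, and the expected ratio is at most $1.05\cdot1.8662\cdot1.2502\,k<2.45k$. □

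## 6. SCHEDULING ON IDENTICAL PARALLEL MACHINES

Suppose now that at most $m$ jobs may run at once, where $m$ is part of the input. Such a schedule can be placed on $m$ machines by assigning each job to a machine that is idle at its start time. We add the set $V$, with capacity $m$, to the capacity family. Lemma 4.1 holds as before.

In the resource model, this gives each job one more resource. Theorem 5.1 then yields:

**COROLLARY 6.1.** *On $m$ identical machines, npSMC on intersection graphs of $k$-sets has a randomized algorithm with expected ratio at most $(\sqrt{k+1}+\sqrt k)^2+\epsilon$. For line graphs this gives the ratio 9.899.*

In the claw free model, put $a_{vu}=1$ for $u\in N[v]$ and $a_{vu}=1/m$ otherwise. Let $x^v(U)=\sum_{u\in U}a_{vu}x_u$.

The greedy schedule now starts a job as soon as a machine is idle and none of its neighbors is running. Until $v$ completes, either a job of $N[v]$ is running or $m$ jobs outside $N[v]$ are. So $v$ completes by time $x^v(U)$, and this replaces (1).

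Adding (T2) for $N[v]$ to $1/m$ times (T2) for $V$ gives

$$\sum_u a_{vu}x_u\Pr[\tau_u=t_i]\le(k+1)(t_i-t_{i-1}).$$

The proof of Lemma 3.4, with $a_{vu}x_u$ in place of $x_u$, then shows that $x^v(\{u:\mu_u\le c\})\le2(k+1)c$.

We accept $v\in V_\ell$ if $x^v(V_\ell\setminus\{v\})\le(1+\eta)(k+1)\Delta_\ell$. Since $a_{vu}\le1$, every term in this sum is still at most $c_\ell/\delta$. Hence Theorem 3.6 holds with $k+1$ in place of $k$, and we have:

**COROLLARY 6.2.** *On $m$ identical machines, npSMC on $(k+1)$-claw free graphs, $k\ge2$, has a deterministic algorithm with ratio $\gamma(k+1)+\epsilon$ and a randomized algorithm with expected ratio $k+O(k^{2/3}\log^{1/3}k)$.*

The previous bound was $1.796(k+1)^2+0.5$ [Gandhi et al. 2008].

## 7. EXTENSIONS

*A guarantee on every output.* Each of our randomized algorithms has expected cost at most $\rho\,OPT^*$, where both $\rho$ and $OPT^*$ are known to the algorithm. We can therefore repeat the rounding until the cost is at most $(1+\epsilon)\rho\,OPT^*$. By Markov's inequality, the expected number of trials is at most $1+1/\epsilon$. Thus, up to a factor of $1+\epsilon$, all our ratios can be guaranteed with certainty, in expected polynomial time.

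*Open questions.* We do not know whether WAIT can be derandomized with the same ratio. It is also open whether the ratio $k+O(1)$ can be achieved on $(k+1)$-claw free graphs.
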